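# The Energy Needed to Focus on Sparse Targets in Gaussian Noise: A 3-dB Law for Two-Stage Search

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the search cost of Bashan, Raich, and Hero, the sum of the inverse energies delivered to an unknown region of interest (ROI), in white Gaussian noise. Let each cell independently contain a target with small probability $p$, with many targets expected. Target signatures are static but may have any distribution in any dimension. We determine the least energy per cell that yields a gain $G$ over exhaustive search, for every number of stages $T\ge2$ and over all adaptive beam patterns. For $G\le(1-\varepsilon)/p$, it equals $E^{-1}(\log G)/(1-pG)$, up to a factor $1\pm\varepsilon$ and an additive constant in $\log G$ that depends only on $\varepsilon$. Here $E$ is a Rényi divergence of order $1/2$ for two stages and a Kullback–Leibler divergence for three or more. To this accuracy, three stages are optimal and two stages lose at most 3 dB, which is sharp. Moreover, $O(\varepsilon^{-1}\log\varepsilon^{-1})$ stages with $1+\varepsilon$ times the energy match the cost of any policy. For arbitrary classes of scenes, with no independence assumption, we show that the worst-case focusing gain of a two-stage search equals an information quantity to within 3 dB of first-stage energy.

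**Index Terms**—Adaptive sensing, energy allocation, multistage search, reverse hypercontractivity, sparse signals.

## I. INTRODUCTION

This paper studies how much energy a sensor needs to concentrate its effort on a small, unknown region of interest (ROI). We also ask how this energy depends on the number of times that the sensor may revise its plan.

These questions arise whenever sensing is expensive and most of the scene is empty. A radar that knew which fraction $p$ of its cells held targets could give each of them $1/p$ times the energy of a uniform scan. The same holds for a medical scanner with a limited dose. A real sensor must first pay to find the targets, and each round of feedback adds delay. A designer therefore needs to know the price of a given gain and the number of rounds worth using.

Bashan, Raich, and Hero [1] measure performance by the sum of the inverse energies delivered to the ROI. For independent targets, they find the best two-stage policy with a uniform first stage. They also give a simpler policy that allocates energy in proportion to the square root of the posterior probability. The gain of their optimal policy tends to the omniscient value as the signal-to-noise ratio (SNR) grows. We keep their cost, but optimize over all policies at finite SNR.

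Wei and Hero [2] write the multistage problem as a dynamic program and solve it approximately. In [3], they bound the two-stage gain for Gaussian amplitudes by Chernoff and Bhattacharyya coefficients, and leave tight bounds for more stages as future work. Our analysis of the last stage is essentially their calculation. What we add is a matching theory for every number of stages and every signature distribution.

Adaptive support recovery is studied in [4]–[7]. Malloy and Nowak [5] show that, for independent and identically distributed (i.i.d.) samples, it is governed by the divergence from the null to the target distribution. Arias-Castro, Candès, and Davenport [7] handle arbitrary linear measurements by conditioning on all coordinates but one, a device that we also use. Lorden [8] shows that three-stage tests are asymptotically efficient for i.i.d. data. However, repeated looks at a target with an unknown signature are dependent. No law of large numbers applies to their likelihood ratio uniformly over signature distributions.

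We replace the law of large numbers by Borell's reverse hypercontractive inequality [9], [10]. Liu, van Handel, and Verdú [11] use reverse hypercontractivity to prove converses in testing and channel coding, and Lemma 2(ii) below follows their method. The inequality suits the cost of [1] because that cost is a negative moment. Rényi quantities of order $1/2$ also govern guessing and the cutoff rate [12], and a 3-dB gap between cutoff rate and capacity is classical for the wideband Gaussian channel.

There are three main contributions.

1. For many sparse, independent, static targets, we determine the energy required for a prescribed gain with any number of stages, to the accuracy stated in the abstract (Theorem 1).
2. In the same model, a number of stages depending only on $\varepsilon$ reproduces the cost of any policy with $1+\varepsilon$ times its energy (Theorem 2).
3. For arbitrary classes of scenes, we characterize two-stage focusing to within 3 dB. We also convert any nonadaptive support estimator into a two-stage search (Theorems 3 and 4).

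All four theorems are nonasymptotic and assume white Gaussian noise.

Section II gives the model and two lemmas. Section III presents the policies and the main theorem. Section IV compares different numbers of stages, and Section V treats structured ROIs. Section VI concludes. Two proofs are given in the Appendix.

## II. PROBLEM FORMULATION

Consider $Q$ cells with i.i.d. Bernoulli($p$) indicators $I_i$, and let $\Psi=\{i:I_i=1\}$ be the ROI. The signatures $\theta_i\in\mathbb R^d$ are i.i.d. with a known law $\nu$. They are independent of the indicators and fixed during the search. No condition is placed on $d$ or $\nu$, so the coordinates may represent frequencies, polarizations, or Doppler bins with any dependence. Let $X$ be the $Q\times d$ matrix with rows $I_i\theta_i'$, where a prime denotes the transpose.

At stage $t=1,\dots,T$, the searcher selects a matrix $A(t)$ with $Q$ columns and any finite number of rows, and observes

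$$y(t)=A(t)X+n(t).\tag{1}$$

The noise entries are i.i.d. $\mathcal N(0,1)$. The matrix $A(t)$ may depend on past observations and on an independent random seed. We allow $T=\infty$.

The energy $\lambda(i,t)$ delivered to cell $i$ is the squared norm of column $i$ of $A(t)$, and $\Lambda(i)=\sum_t\lambda(i,t)$. A policy has *budget* $s$ if $\sum_i\Lambda(i)\le Qs$ almost surely. It is *direct* if every $A(t)$ is diagonal. The cost is

$$J=\mathsf E\sum_{i\in\Psi}\frac1{\Lambda(i)},\tag{2}$$

which is the cost of [1] with all weight on the ROI. Exhaustive search has cost $pQ/s$, so the *gain* of a policy is $pQ/(sJ)$. Let $G_T(s)$ be the supremum of the gain over $T$-stage policies with budget $s$. Let $S_T(G)$ be the infimum of the budgets of $T$-stage policies with gain at least $G$. Logarithms are natural.

We first reduce the search to one cell. Let $Y(u)=u\vartheta+W(u)$, $u\ge0$, where $W$ is a standard Brownian motion in $\mathbb R^d$. Under $P_0$ we have $\vartheta=0$, and under $P_1$ we have $\vartheta\sim\nu$. Measuring a cell directly with cumulative energy $u$ amounts to observing $Y(u)$. Let $\xi$ be independent auxiliary randomness, and let $\mathcal F_u$ be generated by $\xi$ and the path of $Y$ up to $u$.

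**Lemma 1:** For every policy with budget $s$ and cost $J$, there are $\xi$ and an $(\mathcal F_u)$-stopping time $\tau$ such that

$$J=pQ\,\mathsf E_1[1/\tau],\qquad (1-p)\mathsf E_0\tau+p\,\mathsf E_1\tau\le s.\tag{3}$$

If $T=2$, there is also a $\xi$-measurable time $\tau_1\le\tau$ such that $\tau$ is a function of $\xi$ and $Y(\tau_1)$.

*Proof:* Let $\xi$ contain a uniformly chosen cell $U$, the rows of $X$ for the other cells, the seed of the policy, and a supply of standard Gaussian matrices. Write $X_{-U}$ for $X$ with row $U$ set to zero. We simulate the policy with row $U$ equal to $\vartheta'$.

Suppose that cell $U$ has received energy $u$ and that the next matrix is $A$. Let $a$ be its $U$th column and $\lambda=|a|^2$. With a fresh Gaussian matrix $N$, give the policy the observation

$$AX_{-U}+\frac a\lambda\big(Y(u+\lambda)-Y(u)\big)'+\Big(I-\frac{aa'}\lambda\Big)N.$$

If $\lambda=0$, give it $AX_{-U}+N$. By the strong Markov property, this has the conditional law required by (1).

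The successive cumulative energies of cell $U$ are stopping times, and so is their increasing limit $\tau=\Lambda(U)$. Since the cells are independent, averaging over $U$ gives (3). For $T=2$, take $\tau_1=\lambda(U,1)$. ∎

*1) Discussion:* Suppose that a policy has gain at least $G\ge1$. Then (3) and Jensen's inequality give

$$\mathsf E_1[1/\tau]\le\frac1{Gs},\qquad \mathsf E_1\tau\ge Gs,\qquad \mathsf E_0\tau\le\frac{1-pG}{1-p}\,s\le s.\tag{4}$$

In particular $G\le1/p$, the omniscient limit.

Any policy can also be *rescaled* by $\kappa>1$. Multiply its matrices by $\sqrt\kappa$, divide the observations by $\sqrt\kappa$, and add noise of variance $1-1/\kappa$. This multiplies the budget by $\kappa$ and divides the cost by $\kappa$. Hence $G_T(s)$ is nondecreasing in $s$.

### A. Two Measures of Detectability

The likelihood ratio of $P_1$ to $P_0$ on $\mathcal F_u$ is

$$L_u=\int\exp\big(\theta'Y(u)-u|\theta|^2/2\big)\,\nu(d\theta).$$

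Define

$$D(u)=-\mathsf E_0\log L_u,\qquad B(u)=-2\log\mathsf E_0\sqrt{L_u}.\tag{5}$$

These are the Kullback–Leibler divergence and the Rényi divergence of order $1/2$, from noise alone to target plus noise. Both are finite, as one sees by restricting the integral to a ball of positive $\nu$-measure. Both are nondecreasing because $L_u$ is a $P_0$-martingale.

For a nonnegative random variable $V$, write $\|V\|_r=(\mathsf EV^r)^{1/r}$ for $r\ne0$, and $\|V\|_0=\exp\mathsf E\log V$. For $L_u$, these expectations are under $P_0$.

We use the following theorem of Borell [9]; see also [10]. Let $Z$ and $\tilde Z$ be jointly Gaussian standard vectors with cross-covariance $\rho I$, where $\rho\ge0$, and let $f\ge0$ be measurable. If $q<r<1$ and $\rho^2\le(1-r)/(1-q)$, then

$$\big\|\mathsf E[f(\tilde Z)\mid Z]\big\|_q\ \ge\ \|f(\tilde Z)\|_r.\tag{6}$$

**Lemma 2:** Let $u>0$, $0<r<1$, and $0<\eta\le1$.

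(i) We have $\|L_{u/(1-r)}\|_r\le e^{-D(u)}$. In particular,

$$D(u/2)\le B(u)\le D(u).\tag{7}$$

(ii) Every event $\mathcal E\in\mathcal F_u$ satisfies $P_1(\mathcal E)\ge P_0(\mathcal E)^{1+1/\eta}\,e^{-D((1+\eta)u)}$.

(iii) For $h=\eta^{-1-1/\eta}e^{-D(u)}$, we have $P_0(L_{(1+\eta)u}>h)\le\eta$ and $P_1(L_{(1+\eta)u}\le h)\le h$.

*Proof:* For $v>u$, we have $L_u=\mathsf E_0[L_v\mid Y(u)]$. The vectors $Y(u)/\sqrt u$ and $Y(v)/\sqrt v$ have correlation $\sqrt{u/v}$. Thus (6) with exponents $(0,r)$ gives the first claim of (i). Taking $r=1/2$ gives the left side of (7), and the right side is Jensen's inequality.

Next, (6) with exponents $(-\eta,0)$ gives $\|L_u\|_{-\eta}\ge e^{-D((1+\eta)u)}$. Hölder's inequality gives

$$P_0(\mathcal E)\le\big(\mathsf E_0[L_u1_{\mathcal E}]\big)^{\eta/(1+\eta)}\big(\mathsf E_0L_u^{-\eta}\big)^{1/(1+\eta)}.$$

Since $\mathsf E_0[L_u1_{\mathcal E}]=P_1(\mathcal E)$, these two bounds prove (ii).

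For (iii), apply (i) with $r=\eta/(1+\eta)$. Markov's inequality bounds the first probability by $(e^{-D(u)}/h)^r=\eta$. The second is the $P_0$-integral of the likelihood ratio over a set where that ratio is at most $h$. ∎

## III. SEARCH POLICY

### A. A Three-Stage Search Policy

The policies of this section all end with the square-root allocation of [1]. Suppose that some cells have been *retained* and measured up to energy $u$. Give each retained cell the weight $w_i=\sqrt{\pi_i}$, where $\pi_i=pL_u/(pL_u+1-p)$ is its posterior probability. Give the other cells weight zero. The *square-root allocation with budget $b$* assigns energy $Qbw_i/\sum_jw_j$ to each retained cell $i$.

**Lemma 3:** Suppose that the cells carry independent copies of the one-cell experiment, and that each is retained on its copy of an event $R\in\mathcal F_u$. Counting only the square-root allocation, the retained targets contribute at most

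$$\frac{pQ}b\left[\frac1Q+\Big(\sqrt p\,P_1(R)+\mathsf E_0\big[\sqrt{L_u}\,1_R\big]\Big)^2\right]\tag{8}$$

to the cost.

*Proof:* Let $m=\mathsf Ew_i$. Conditioning on the data gives $\mathsf E[I_i1_{R_i}/\sqrt{\pi_i}]=m$. In $\sum_jw_j/w_i$, separate the term $j=i$ and use independence for the others. The contribution is then at most $(pQ+Q^2m^2)/(Qb)$. Finally,

$$m=\mathsf E_0\Big[\sqrt{pL_u(pL_u+1-p)}\;1_R\Big]\le pP_1(R)+\sqrt p\,\mathsf E_0\big[\sqrt{L_u}\,1_R\big].\qquad∎$$

---

**Algorithm 1: Three-stage search with parameters $u$, $b$, and $\eta$**

*Step 1:* Measure every cell with energy $(1+\eta)u$. Retain the cells whose likelihood ratio exceeds the threshold $h$ of Lemma 2(iii). If there are more than $4\eta Q$ of them, retain none.

*Step 2:* Bring each retained cell up to cumulative energy $2u$.

*Step 3:* Give every cell energy $\eta u$. Add to this the square-root allocation with budget $b$ over the retained cells.

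---

### B. The Energy Required for a Given Gain

Set $E_2=B$, and set $E_T=D$ for $3\le T\le\infty$. Define $E_T^{-1}(z)=\inf\{u>0:E_T(u)\ge z\}$, with $\inf\emptyset=\infty$.

**Theorem 1:** For every $\varepsilon\in(0,1/2)$, there is a constant $C$, depending only on $\varepsilon$, with the following property. If $p\le1/C$, $pQ\ge C$, and $1\le G\le(1-\varepsilon)/p$, then for all $d$, all $\nu$, and all $2\le T\le\infty$,

$$(1-\varepsilon)\,\frac{E_T^{-1}(\log G-C)}{1-pG}\ \le\ S_T(G)\ \le\ (1+\varepsilon)\,\frac{E_T^{-1}(\log G+C)}{1-pG}.\tag{9}$$

The upper bound uses only direct policies with at most three stages.

*Proof: 1) Lower bound.* Consider a policy with budget $s$ and gain at least $G$, and take $\tau$ from Lemma 1. Put

$$\eta=\varepsilon/4,\qquad \alpha=\frac\eta{1+\eta},\qquad u=(1+\eta)\,\frac{1-pG}{1-p}\,s.$$

By (4) and Markov's inequality,

$$P_0(\tau\le u)\ge\alpha,\qquad P_1(\tau\le u)\le u\,\mathsf E_1[1/\tau]\le2/G.$$

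Applying Lemma 2(ii) to the event $\{\tau\le u\}$ gives

$$D((1+\eta)u)\ge\log G-\log2-(1+1/\eta)\log(1/\alpha).\tag{10}$$

If $T=2$, then $\mathsf E_1[1/\tau]=\mathsf E_0[L_{\tau_1}/\tau]$. The Cauchy–Schwarz inequality and (4) give

$$\frac1{\sqrt G}\ge\sqrt{\mathsf E_0[L_{\tau_1}/\tau]\;\mathsf E_0\tau}\ge\mathsf E_0\sqrt{L_{\tau_1}}=\mathsf E\,e^{-B(\tau_1)/2}\ge\alpha\,e^{-B(u)/2}.$$

The equality holds because $\tau_1$ is independent of $Y$. The last inequality uses $\tau_1\le\tau$. Hence

$$B(u)\ge\log G-2\log(1/\alpha).\tag{11}$$

For large $C$, (10) and (11) show that $(1+\eta)u\ge E_T^{-1}(\log G-C)$ for every $T$. Also, $(1-p)(1+\eta)^{-2}\ge1-\varepsilon$ when $p\le\varepsilon/2$. This proves the lower bound.

*2) Upper bound.* Assume that $E_T^{-1}(\log G+C)$ is finite, and take any larger $u$, so that $Ge^{-E_T(u)}\le e^{-C}$. Put

$$\eta=\frac{\varepsilon^2}{12},\qquad s=\frac{(1+6\eta)u}{1-pG-\eta},\qquad b=(pG+\eta)s.$$

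Then $s=(1+6\eta)u+b$. Since $1-pG\ge\varepsilon$,

$$s\le\frac{(1+\varepsilon)u}{1-pG}\le\frac{2u}\varepsilon.$$

It suffices to find a policy with budget $s$ and $GsJ/(pQ)\le1$. Note that $G/Q\le1/(pQ)\le1/C$.

For $T=2$, measure every cell with energy $u$, retain all cells, and apply the square-root allocation with budget $b$. By Lemma 3,

$$\frac{GsJ}{pQ}\le\frac{G/Q+\big(\sqrt{pG}+e^{-C/2}\big)^2}{pG+\eta}\le\frac{pG+1/C+3e^{-C/2}}{pG+\eta}\le1-\frac\eta2\tag{12}$$

for large $C$.

For $T\ge3$, use Algorithm 1. Its energy per cell is at most $(1+\eta)u+4\eta u+\eta u+b=s$. First ignore the cap in Step 1. Since $B(2u)\ge D(u)$ by (7), Lemma 3 shows that the retained targets contribute at most $1-\eta/2$ to $GsJ/(pQ)$, exactly as in (12).

A target fails the threshold with probability at most $h$. Every other cell passes independently with probability at most $\eta+p\le2\eta$. If the cap is exceeded, more than $4\eta Q-1\ge3\eta Q$ of these other cells pass. By Chebyshev's inequality, this has probability at most $2/(\eta Q)$.

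In either event the target still receives energy $\eta u$ in Step 3. The remaining contribution to $GsJ/(pQ)$ is therefore at most

$$\frac{Gs}{\eta u}\Big(h+\frac2{\eta Q}\Big)\le\frac2{\varepsilon\eta}\Big(\eta^{-1-1/\eta}e^{-C}+\frac2{\eta C}\Big).$$

This is at most $\eta/2$ for large $C$. Every condition imposed on $C$ involves only $\varepsilon$. ∎

Formula (9) has a simple reading. A fraction $pG$ of the budget must reach the ROI. With three or more stages, the rest pays for a screening test that loses a target with probability about $1/G$.

The proof of the upper bound counts only the energy of the last stage. It therefore also guarantees gain $G$ in mean square error over the ROI, if each signature is estimated by its normalized last measurement and the same estimator is used for exhaustive search.

### C. Removing the Constant With a Bounded Number of Stages

The constant $C$ permits a bounded loss of gain. A number of stages that does not grow with $1/p$, $s$, or $d$ removes this loss.

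**Theorem 2:** For every $\varepsilon\in(0,1/2)$, there are $C$ and $T=O(\varepsilon^{-1}\log\varepsilon^{-1})$, depending only on $\varepsilon$, with the following property. Let $p\le1/C$ and $pQ\ge C$. For every policy with budget $s$ and cost $J$, there is a direct $T$-stage policy with budget $(1+\varepsilon)s$ and cost at most $J$.

The proof is in Appendix A.

## IV. COMPARISON OF SEARCH POLICIES

### A. Arbitrary Signatures

**Corollary 1:** For every $\varepsilon\in(0,1)$, there is $K$, depending only on $\varepsilon$, such that if $p\le1/K$ and $pQ\ge K$, then for all $d$, $\nu$, and $s$,

$$G_3\big((1+\varepsilon)s\big)\ge\frac{G_\infty(s)}K,\qquad G_2\big((2+\varepsilon)s\big)\ge\frac{G_\infty(s)}K.\tag{13}$$

*Proof:* Take $C$ from Theorem 1 with accuracy $\delta=\varepsilon/8$. Put $K=2e^{2C}$ and $G=G_\infty(s)/K$. If $G<1$, exhaustive search suffices. Otherwise, apply the lower bound in (9) at gain $G_\infty(s)/2=e^{2C}G\le1/(2p)$. This gives

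$$\frac{D^{-1}(\log G+C)}{1-pG}\le\frac s{1-\delta}.$$

By (7), $B^{-1}\le2D^{-1}$. The upper bound in (9) now gives $S_3(G)<(1+\varepsilon)s$ and $S_2(G)<(2+\varepsilon)s$. ∎

### B. Targets With a Minimal Profile

When target strengths are bounded away from zero, the additive constant is negligible at large gain, and the full 3-dB loss occurs.

**Corollary 2:** Fix $d$ and $\nu$, and suppose that $\mu=\operatorname{ess\,inf}|\theta|>0$. Let $\kappa_2=2$, and let $\kappa_T=1$ for $T\ge3$. If $G\to\infty$, $pQ\to\infty$, and $\limsup pG<1$, then

$$S_T(G)\sim\kappa_T\,\frac{2\log G}{\mu^2(1-pG)}.\tag{14}$$

In particular, if $p\to0$, $pQ\to\infty$, and $\mu^2s/2=c\log(1/p)$ for a fixed $c>0$, then

$$pG_T(s)\to\max\{0,\,1-\kappa_T/c\},\qquad \frac{\log G_T(s)}{\log(1/p)}\to\min\{1,\,c/\kappa_T\}.\tag{15}$$

*Proof:* For $r\in\{0,1/2\}$, the functional $\|\cdot\|_r$ is concave on positive random variables. Hence

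$$\|L_u\|_r\ge\int e^{-(1-r)u|\theta|^2/2}\,\nu(d\theta).$$

This gives $D(u)\le\mu^2u/2+o(u)$ and $B(u)\le\mu^2u/4+o(u)$.

Next let $\mathcal E=\{|Y(u)|^2\le2du\}$, so that $P_0(\mathcal E)\ge1/2$. Projecting $Y(u)$ on the direction of the signature gives $P_1(\mathcal E)\le\exp(-(\mu\sqrt u-\sqrt{2d})^2/2)$ for large $u$. Lemma 2(ii), with $\eta$ arbitrarily small, now gives $D(u)\sim\mu^2u/2$. Then (7) gives $B(u)\sim\mu^2u/4$.

Theorem 1 yields (14). For (15), apply (14) to $G=f/p$ and to $G=p^{-f}$, for each fixed $f\in(0,1)$. ∎

Thus the factor $2$ in (13) cannot be lowered. For $1<c<2$, three stages obtain a fixed fraction of the omniscient gain, while every two-stage policy falls short by a power of $p$. For $c<1$, every policy falls short by a power of $p$.

### C. Gaussian Signatures

For a scalar amplitude $\theta\sim\mathcal N(m,\sigma^2)$ with fixed $m$ and $\sigma>0$, both divergences equal $\frac12\log(1+u)+O(1)$. For $p$ small, $pQ$ large, and $s\ge1$, Theorem 1 shows that $G_T(s)$ has order $\min\{1/p,\sqrt s\}$ for every $T\ge2$. Square-root growth was found for two stages in [3]. For the cost (2), neither more stages nor other beams improve this order.

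For $\theta\sim\mathcal N(0,I/d)$, a target with $d$ independently fading components, we have

$$D(dv)=\frac d2\Big[\log(1+v)-\frac v{1+v}\Big],\qquad B(dv)=d\log\frac{1+v/2}{\sqrt{1+v}}.$$

Let $d\to\infty$ with $\log G=gd$, $pQ\to\infty$, and $\limsup pG<1$. By Theorem 1, $S_2(G)/S_\infty(G)$ converges to the ratio of the solutions $v$ of $B(dv)=gd$ and $D(dv)=gd$. This ratio tends to $\sqrt2$ (1.5 dB) as $g\to0$, and to $4/e$ (1.7 dB) as $g\to\infty$.

## V. APPLICATION—SEARCH FOR A STRUCTURED ROI

We now drop the prior. A *scene* is any pair $(X,\Psi)$ with $X\in\mathbb R^{Q\times d}$ and $\Psi$ a nonempty set of cells. Targets may be extended or clustered, and cells outside $\Psi$ may contain clutter. Let $\mathcal C$ be any nonempty class of scenes. Call $(X,i)$ a *marked scene* if $i\in\Psi$ for some $(X,\Psi)\in\mathcal C$.

Fix a first stage $y=AX+n$. A *rule* is a measurable map $w(y)\ge0$ with $\sum_iw_i(y)\le1$. The guaranteed *focusing gain* is

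$$F(A)=\sup_w\ \inf_{(X,i)}\ \frac Q{\mathsf E_X[1/w_i(y)]},\tag{16}$$

where the infimum is over marked scenes.

If the first stage uses a fraction $a$ of the budget, dividing the rest according to $w$ guarantees any gain below $(1-a)F(A)$, for every ROI cell of every scene. Conversely, no two-stage policy that begins with $A$ guarantees more than $F(A)$ for every such cell. To see this, take $w_i=\mathsf E[\Lambda(i)\mid y]/(Qs)$ and use Jensen's inequality.

Define

$$\mathcal I(A)=\log Q-\sup H(U\mid y),\tag{17}$$

where $H$ is conditional entropy and the supremum is over finitely supported laws of marked scenes $(X,U)$. This is the worst-case information about the position of one ROI cell.

**Theorem 3:** For every class $\mathcal C$ and every matrix $A$,

$$\mathcal I(A/\sqrt2)\ \le\ \log F(A)\ \le\ \mathcal I(A).\tag{18}$$

The number $2$ cannot be replaced by a smaller constant.

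*Proof:* For any rule and any law of $(X,U)$,

$$H(U\mid y)\le\mathsf E\log(1/w_U)\le\log\sup_{(X,i)}\mathsf E_X[1/w_i].$$

This gives the upper bound.

For the lower bound, a minimax argument (Appendix B) gives a rule $w$ such that

$$\mathsf E\log\big(Qw_i(AX/\sqrt2+Z)\big)\ge\mathcal I(A/\sqrt2)\tag{19}$$

for every marked scene, where $Z$ is standard Gaussian noise. Define the rule $\tilde w(y)=\mathsf E_Z\,w\big((y+Z)/\sqrt2\big)$.

Fix $(X,i)$ and put $f(z)=w_i(AX/\sqrt2+z)$. Then $\tilde w_i(y)=\mathsf E[f((n+Z)/\sqrt2)\mid n]$. Applying (6) with $\rho^2=1/2$ and exponents $(-1,0)$ gives

$$\frac Q{\mathsf E_X[1/\tilde w_i]}\ge Q\exp\mathsf E\log f(Z)\ge e^{\mathcal I(A/\sqrt2)}.$$

For sharpness, let $\mathcal C$ consist of one unit scalar target in any of the $Q$ cells, and let $A=\sqrt s\,I$. For any rule, some cell has $\mathsf Ew_i\le1/Q$ under pure noise. The Cauchy–Schwarz step leading to (11) then gives $\log F(A)\le s/4$.

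Now let $w_i$ be proportional to the likelihood ratio of cell $i$. At the target, this ratio has mean $e^s$ and its logarithm has mean $s/2$. Elsewhere it has mean one. Jensen's inequality gives

$$\mathcal I(A)\ge\inf_{(X,i)}\mathsf E_X\log(Qw_i)\ge s/2-\log(1+e^s/Q).$$

Hence $\mathcal I(A/\sqrt\kappa)>\log F(A)$ for any $0<\kappa<2$ and all large $Q$. ∎

The policies of [1] require posterior probabilities, which can be hard to compute for structured scenes. The proof above suggests a replacement in the spirit of bagging [13]. Let a *decoder* be any algorithm, possibly randomized, that maps $AX+n$ to a list of at most $\ell$ cells.

---

**Algorithm 2: Two-stage search from a decoder, with parameters $r\in(0,1)$, $N$, and $\lambda_2$**

*Step 1:* Put $\rho^2=(1-r)/2$ and observe $y=\rho^{-1}AX+n$.

*Step 2:* Run the decoder independently $N$ times on $\rho y+\sqrt{1-\rho^2}\,Z$, with fresh simulated noise $Z$ each time. Let $V_i$ be the number of lists that contain cell $i$.

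*Step 3:* Measure cell $i$ with energy $\lambda(i,2)=\lambda_2(1+V_i)/(Q+N\ell)$.

---

**Theorem 4:** Algorithm 2 uses total energy at most $2\|A\|_F^2/(1-r)+\lambda_2$. Let $(X,i)$ be any marked scene, and let $\beta>0$ be the probability that the decoder lists $i$ on input $AX+n$. Then

$$\mathsf E_X\frac1{\lambda(i,2)}\le\frac{\ell+Q/N}{\lambda_2}\;\beta^{-1/r}.\tag{20}$$

*Proof:* The energy bound follows from $\sum_iV_i\le N\ell$. Let $f(z)\in[0,1]$ be the probability that the decoder lists $i$ on input $AX+z$. Given $y$, the count $V_i$ is binomial with parameters $N$ and

$$\phi=\mathsf E\big[f\big(\rho n+\sqrt{1-\rho^2}\,Z\big)\mid n\big].$$

Therefore

$$\mathsf E\Big[\frac1{1+V_i}\,\Big|\,y\Big]=\frac{1-(1-\phi)^{N+1}}{(N+1)\phi}\le\frac1{N\phi}.$$

By (6) with exponents $(-1,r)$, we have $\mathsf E[1/\phi]\le(\mathsf Ef^r)^{-1/r}\le\beta^{-1/r}$. ∎

Suppose that $|\Psi|=k$, and that a nonadaptive scan of total energy $\lambda_0$ admits a decoder with $\ell=(1+o(1))k$ and $\beta\to1$ uniformly over marked scenes. Let $r\to0$ slowly, and take $N\gg Q/k$. For a total energy $\lambda$ with fixed ratio $\lambda_0/\lambda<1/2$, Algorithm 2 has cost at most $(1+o(1))k^2/(\lambda-2\lambda_0)$. The omniscient cost is $k^2/\lambda$. Thus the search attains a fraction

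$$1-2\lambda_0/\lambda-o(1)\tag{21}$$

of the omniscient gain, whatever the geometry of the ROI.

As an example, let the cells be the upper-triangular entries of a symmetric $n\times n$ array. Let the ROI be a hidden $K\times K$ principal submatrix of amplitude $\mu$, with $\sqrt n\ll K\ll n$. Hajek, Wu, and Xu [14] give a polynomial-time algorithm that misclassifies $o(K)$ indices in expectation when each cell has energy $u$ and $\mu^2uK^2/n$ is a constant above $1/e$.

Relabel the indices at random, and discard outputs with more than $(1+o(1))K$ indices. This gives a decoder as above. Hence, for $\mu^2sK^2/n=c>2/e$, a polynomial-time two-stage search attains a fraction $1-2/(ec)-o(1)$ of the omniscient gain, although the SNR per cell tends to zero.

## VI. CONCLUSIONS AND FUTURE WORK

For sparse independent targets with static signatures in Gaussian noise, two divergences determine the energy of adaptive search to the accuracy of (9). One governs two stages and the other governs every larger number. The corresponding energies differ by at most 3 dB. For arbitrary classes of scenes, the same factor relates two-stage focusing to information about the position of an ROI cell.

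The constants in Theorems 1 and 2 are large and have not been optimized, so these theorems do not replace numerical design at modest gains. For dependent targets, our results concern two stages only. The best multistage search for a structured ROI remains open, as do signatures that change between stages and non-Gaussian noise.

## APPENDIX

### A. Proof of Theorem 2

Let $G$ be the gain of the given policy. We may assume $G\ge1$, since otherwise exhaustive search suffices. Take $\tau$ from Lemma 1, so that $\mathsf E_1[1/\tau]=1/(Gs)$. By (4), $P_0(\tau\le2s)\ge1/2$ and $P_1(\tau\le2s)\le2/G$. Lemma 2(ii) with $\eta=1$ gives

$$e^{-D(4s)}\le8/G.\tag{22}$$

*1) The policy:* Now put $\eta=\varepsilon/10$, $M=27/\eta^3$, and $u_j=\eta s(1+\eta)^j$. Let $n$ be the least index with $u_n\ge Ms$. Then $u_n\le2Ms$ and $n=O(\varepsilon^{-1}\log\varepsilon^{-1})$.

Run an independent copy of $\tau$ in each cell, with its own simulated $\xi$. First measure every cell with energy $u_0$. For $j=1,\dots,n$, bring a cell up to energy $u_j$ if its stopping time exceeds $u_{j-1}$. The searcher can make this decision because the path of $Y$ between grid points is a Brownian bridge. Its law does not depend on $\vartheta$, so it can be simulated.

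Retain a cell on the event $R=\{\tau>u_n\}$, and put $v=p\,\mathsf E_1[\tau1_R]$. End with the square-root allocation with budget $b=v+\eta s$. There are $n+2$ stages.

*2) The budget:* Let $\bar\tau$ be the energy that a cell receives before the last stage. Then $\bar\tau\le u_n$ and $\bar\tau\le\eta s+(1+\eta)\tau$. Also, $\bar\tau\ge\tau$ outside $R$. For large $C$ we have $pu_n\le\eta s$, so (3) gives

$$m:=\mathsf E\bar\tau\le\eta s+(1+\eta)(s-v)+pu_n\le s-v+3\eta s.$$

Abort the search if one of the first $n+1$ stages would take the total energy above $Q(m+\eta s)$. The first stage is never aborted. The budget is at most $m+\eta s+b\le(1+5\eta)s$.

For large $C$, we have $u_n\le\eta sQ/2$. Given $I_i=1$, an abort then requires the sum of $\bar\tau$ over the other cells to exceed its mean by $\eta sQ/2$. By Chebyshev's inequality, this has probability at most $16M^2/(\eta^2Q)$.

*3) The cost:* Let $z=\mathsf E_0[\sqrt{L_{u_n}}\,1_R]$. Markov's inequality gives $P_0(R)\le1/M$. By Hölder's inequality, Lemma 2(i) with $r=3/4$, and (22),

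$$z^2\le\|L_{u_n}\|_{3/4}\,P_0(R)^{2/3}\le e^{-D(u_n/4)}\,\eta^2/9\le\eta^2/G.$$

Two applications of the Cauchy–Schwarz inequality give

$$\frac{(\sqrt p\,P_1(R)+z)^2}{v+\eta s}\le\frac{pP_1(R)^2}v+\frac{z^2}{\eta s}\le\mathsf E_1[1_R/\tau]+\frac\eta{Gs}.$$

If $v=0$, then $P_1(R)=0$ and the term $pP_1(R)^2/v$ is omitted.

When there is no abort, a target outside $R$ receives at least $\tau$. After an abort, every target has received at least $\eta s$. Adding these contributions to the bound of Lemma 3, the new cost $\tilde J$ satisfies

$$\frac{\tilde J}{pQ}\le\mathsf E_1[1/\tau]+\frac\eta{Gs}+\frac{1+16M^2/\eta^2}{\eta sQ}\le\frac{1+2\eta}{Gs}$$

for large $C$, because $1/Q\le1/(CG)$. Thus $\tilde J\le(1+2\eta)J$. Rescaling by $1+2\eta$ gives cost at most $J$ and budget $(1+2\eta)(1+5\eta)s\le(1+\varepsilon)s$. ∎

### B. Proof of (19)

Let $h^*=\log Q-\mathcal I(A/\sqrt2)$. Define the risk of a rule at $(X,i)$ as $\mathsf E\log(1/w_i(AX/\sqrt2+Z))$. This is nonnegative and convex in $w$.

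Fix finitely many marked scenes and $\delta>0$. The real vectors that dominate the risk vector of some rule form a nonempty convex set. Suppose that none of them has all coordinates below $h^*+\delta$. A separating hyperplane then gives a law on these marked scenes under which every rule with finite risks has average risk at least $h^*+\delta$.

However, the posterior of $U$ under this law, mixed with a small amount of the uniform rule, has finite risks. Its average risk is arbitrarily close to the conditional entropy of $U$, which is at most $h^*$. This is a contradiction. Hence some rule has all of these finitely many risks below $h^*+\delta$.

The rules form a bounded, closed, convex subset of $L^2$ under the standard Gaussian measure, and hence a weakly compact set. Each constraint that one risk be at most $h^*+\delta$ defines a convex subset. That subset is norm closed by Fatou's lemma, and so is weakly closed. We have shown that these subsets have the finite intersection property. A rule in their intersection, over all marked scenes and all $\delta>0$, satisfies (19). ∎
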